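# Exact Minimax Estimation of a Diffusion Coefficient Over a Fixed Time Interval: The Information Doubles Below Smoothness One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scalar diffusion is observed at $n$ equidistant times in a fixed interval, and its diffusion coefficient is an unknown function of the state. We determine the exact asymptotic minimax error over Sobolev balls of every smoothness $s>0$. The bound is random and depends on the local time of the path. For $s>1/2$ it is Pinsker's constant, computed with the Fisher information of the parametric theory. For $s<1/2$ the information is exactly twice as large. At $s=1/2$ it depends on the spatial frequency through an explicit function. The bound is attained, without knowledge of the drift, by an estimator built from an estimating function that combines the increments with the positions of the observations.

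## 1 Introduction

The diffusion coefficient of a stochastic differential equation describes the local volatility of a price or the local diffusivity of a medium. It need not be smooth. Motion in heterogeneous media and threshold models both lead to irregular coefficients, see Lejay and Pigato (2018) and Brutsche and Rohde (2025).

This paper concerns the equation
$$dX_t=a(X_t)\,dt+b(X_t)\,dW_t,\qquad X_0=0,\tag{1.1}$$
observed at the times $t_i=i/n$, $i=0,\dots,n$. For smooth parametric models $b(x;\theta)$, efficiency is well understood. Dohnal (1987) and Gobet (2001) proved local asymptotic mixed normality with the random information
$$\frac12\int\big(\partial_\theta\log b^2(x;\theta)\big)^2L(x)\,dx,\tag{1.2}$$
where $L$ is the occupation density of the path. Genon-Catalot and Jacod (1993) found an efficient contrast. Jakobsen and Sørensen (2017), whose work is our starting point, gave simple conditions for an approximate martingale estimating function to attain the bound. To leading order, such a function compares each squared increment with $b^2/n$.

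When $b$ is an unknown function, kernel estimators were studied by Florens-Zmirou (1993) and Jacod (2000). Minimax rates, for smoothness at least one, were obtained by Hoffmann (2001); see also Chorowski (2018) and Ella-Mintsa (2025). The nonparametric counterpart of efficiency is an exact minimax constant. Such constants were found by Pinsker (1980) for white noise, by Efromovich and Pinsker (1982) for densities, by Golubev and Nussbaum (1990) for regression, and by Dalalyan and Kutoyants (2002) for the drift of an ergodic diffusion. We know of no such result for $b$ in (1.1), at any smoothness.

We find the constant for every smoothness $s>0$. Formula (1.2) suggests that each observation carries information $1/2$ about $f=\log b^2$. We show that this is correct for $s>1/2$, whereas for $s<1/2$ the correct value is $1$. In the latter case, $n$ observations give the accuracy that (1.2) predicts for $2n$. At $s=1/2$, the information about a perturbation of frequency $\xi\sqrt n/b$ is
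$$J(\xi)=\frac14\int_0^1\!\!\int_0^1\big(2+4tt'\xi^2+t^2t'^2\xi^4\big)\,e^{-(t+t'-2tt')\xi^2/2}\,dt\,dt'.\tag{1.3}$$
This function satisfies $J(0)=1/2$ and $J(\infty)=1$.

The reason is as follows. An increment has length of order $n^{-1/2}$, and its variance averages $b^2$ over that distance. For $s<1/2$ the optimal bandwidth is much shorter, so squared increments cannot resolve the relevant detail. However, the transition density is $1/b^2(y)$ times a factor that varies only on the scale $n^{-1/2}$. The fine structure of $b$ is therefore recorded in where the observations fall. That features finer than $n^{-1/2}$ can be detected was shown by Brutsche and Rohde (2025), who locate a single jump of $b$ at rate $n$. At low frequency, Gobet, Hoffmann and Reiß (2004) also use the distribution of the positions.

Our upper bound uses Pinsker's filter. Our lower bound uses localised priors, as in Golubev and Nussbaum (1990), and the van Trees inequality, as in Gill and Levit (1995) and Belitser and Levit (1995). The main new work is to control estimating functions and the true score at all spatial scales, since the Gaussian approximation of the transition density is inadequate here.

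Section 2 introduces the model, the assumptions and the basic estimating function. Section 3 contains the main theorem, its relation to parametric efficiency, and the estimator. Section 4 proves the theorem from four lemmas and then proves the lemmas. Appendix A collects auxiliary estimates.

## 2 Preliminaries

### 2.1 Model and Observations

Put $f=\log b^2$ and $\rho=e^{-f}$. For bounded measurable $a$ and $f$, equation (1.1) has a weak solution that is unique in law. We denote the law by $\mathbb P_{f,a}$, and by $\mathbb P_f$ when $a=0$.

Let $\ell$ be the continuous semimartingale local time of $X$ at time $1$. The occupation density is $L=\rho\ell$. We estimate $f$ on a compact interval $D$ of positive length. This is possible on the event
$$E=\{\ell>0\text{ on }D\},$$
which is almost surely the event that $D$ lies in the interior of the range of the path.

### 2.2 Notation

The Fourier transform is $\mathcal F\varphi(u)=\int e^{-iux}\varphi(x)\,dx$, and $K_h=h^{-1}K(\cdot/h)$. The norms of $L^2(\mathbb R)$ and $L^2(D)$ are $\|\cdot\|$ and $\|\cdot\|_D$. For a random variable, $\|\cdot\|_{L^p}$ is its $L^p$-norm.

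The letters $c,C$ denote generic positive constants. The symbol $\varpi$ denotes a generic non-negative function with $\varpi(x)\le C_j(1+|x|)^{-j}$ for every $j$. None of these depends on $n$, on $(f,a)$, or on the location $z$ introduced below.

### 2.3 An Estimating Function

Let
$$\hat\ell(x)=2\sum_{i=1}^n|X_{t_i}-x|\,\mathbf 1\{X_{t_{i-1}}\wedge X_{t_i}\le x<X_{t_{i-1}}\vee X_{t_i}\}.$$
This is the discretised Tanaka formula, a local time estimator of the type studied by Jacod (1998). For a test function $\varphi$, define
$$G_n(\varphi;\rho)=\frac1n\sum_{i=1}^n\varphi(X_{t_i})-\int\varphi\rho\,\hat\ell\,dx
=\sum_{i=1}^n\Big(\frac{\varphi(X_{t_i})}n-2\int_{X_{t_{i-1}}}^{X_{t_i}}(X_{t_i}-u)\varphi(u)\rho(u)\,du\Big).\tag{2.1}$$
The function is affine in $\rho$. Under $\mathbb P_f$ it is a martingale up to a telescoping term, whatever the regularity of $\rho$ (Lemma A.5).

### 2.4 Assumptions

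**Assumption 2.1.** The constants $s,Q,M>0$ are given. The drift is measurable with $|a|\le M$, and $f$ belongs to
$$\Sigma=\Big\{f\in L^2(\mathbb R):\ |f|\le M,\quad |f|_s^2:=\frac1{2\pi}\int|u|^{2s}|\mathcal Ff(u)|^2du\le Q\Big\}.\qquad\diamond$$

On every bounded interval $D'$, the set $\Sigma$ is bounded in the Sobolev space $H^s(D')$, and hence relatively compact in $L^2(D')$. Composition with a smooth function preserves bounded subsets of $H^s\cap L^\infty$ (Runst and Sickel, 1996, Chapter 5), so $\rho$ is also bounded in $H^s(D')$.

Fix an integer $m>s$. If intervals $I$ of length $\delta\le1$ meet $D'$ and have bounded overlap, polynomial approximation (Dupont and Scott, 1980) gives
$$\sum_I\inf_{\deg P\le m}\int_I(\rho-P)^2dx\le C\delta^{2s}.\tag{2.2}$$

### 2.5 Rescaling

Put
$$h=n^{-1/(2s+1)},\qquad r=h\sqrt n,\qquad\bar r=r\vee1 .$$
Then $nh=h^{-2s}=r\sqrt n$. We have $r\to\infty$ if $s>1/2$, $r=1$ if $s=1/2$, and $r\to0$ if $s<1/2$.

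For a location $z$, let $Y_t=\sqrt n\,(X_{t/n}-z)$. Under $\mathbb P_f$ this is a diffusion without drift, observed at integer times, with coefficients $f_z(y)=f(z+y/\sqrt n)$ and $\rho_z=e^{-f_z}$. We write $\mathbb E^z_x$ for expectation when it starts at $x$.

The local oscillation $\omega_n(z)\ge0$ is defined by
$$\omega_n(z)^2=\int\big(f_z(y)-f(z)\big)^2(1+|y|)^{-4}dy .$$
By compactness, $\omega_n\to0$ in $L^2_{\rm loc}$, uniformly over $\Sigma$. Plancherel's identity gives
$$\|\omega_n\|\le Cn^{-1/4}\qquad\text{when }s=1/2.\tag{2.3}$$

## 3 Main Results

### 3.1 Main Theorem

With $J$ as in (1.3), define
$$J_s(\xi)=\begin{cases}1/2,&s>1/2,\\ J(\xi),&s=1/2,\\ 1,&s<1/2,\end{cases}\qquad\qquad \gamma(u)=\int_D\frac{dx}{L(x)\,J_s(b(x)u)} .$$
On $E$, let
$$\mathcal R=\min_{\mu>0}\Big\{Q\mu^2+\frac1{2\pi}\int(1-\mu|u|^s)_+^2\,\gamma(u)\,du\Big\},\tag{3.1}$$
and put $\mathcal R=\infty$ off $E$. For $s\ne1/2$, elementary minimisation gives
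$$\mathcal R=\big((2s+1)Q\big)^{\frac1{2s+1}}\left(\frac{s}{\pi(s+1)J_s}\int_D\frac{dx}{L(x)}\right)^{\frac{2s}{2s+1}}.\tag{3.2}$$
The normalised loss of an estimator $\hat f$ is
$$\Lambda_n(\hat f)=n^{2s/(2s+1)}\|\hat f-f\|_D^2 .$$

**Theorem 3.1.** *Suppose that Assumption 2.1 holds, with any $s>0$.*

*(i) There are estimators $\hat f_n$, not depending on the drift, such that for every $\varepsilon>0$,*
$$\lim_{n\to\infty}\ \sup_{f\in\Sigma,\ |a|\le M}\mathbb P_{f,a}\big(\Lambda_n(\hat f_n)>(1+\varepsilon)\mathcal R\big)=0 .$$

*(ii) Let $\mathcal O\subseteq C(D)$ be any open set with $\mathbb P_0(E\cap\{\ell|_D\in\mathcal O\})>0$. For every $\varepsilon\in(0,1)$,*
$$\liminf_{n\to\infty}\ \inf_{\hat f}\ \sup_{f\in\Sigma}\mathbb P_{f}\big(\Lambda_n(\hat f)>(1-\varepsilon)\mathcal R,\ \ \ell|_D\in\mathcal O\big)>0,$$
*where the infimum is over all estimators based on $X_{t_0},\dots,X_{t_n}$.* $\diamond$

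The information is random, so the theorem is stated in probability with a random normalisation. Part (i) says that the error $\mathcal R$ can be guaranteed. Part (ii) says that no smaller multiple of it can be guaranteed, even when the drift is known to vanish and only an arbitrarily small open set of local times is considered.

### 3.2 Efficiency

The function $J$ is a Fisher information. Let $p_t$ be the $\mathcal N(0,t)$ density, and perturb $f=0$ in the direction $e^{i\xi x}$. By Duhamel's formula, the derivative of the unit-time transition density from $0$ is
$$\int_0^1\!\!\int p_t(u)e^{i\xi u}\,\tfrac12p''_{1-t}(y-u)\,du\,dt=\tfrac12\partial_y^2\int_0^1p_1(y)e^{it\xi y-t(1-t)\xi^2/2}dt=\sigma_\xi(y)p_1(y),\tag{3.3}$$
where
$$\sigma_\xi(y)=\frac12\int_0^1\big((y-it\xi)^2-1\big)e^{it\xi y-t(1-t)\xi^2/2}\,dt .$$

**Lemma 3.2.** *If $\zeta$ is standard normal, then $\mathbb E\sigma_\xi(\zeta)=0$ and*
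$$\mathbb E|\sigma_\xi(\zeta)|^2=\sum_{j\ge0}\frac{(j+1)(j+2)}{4\,j!}\,\xi^{2j}\Big(\int_0^1t^je^{-t\xi^2/2}dt\Big)^2=J(\xi).\tag{3.4}$$
*The function $J$ is smooth, even and positive, with $J(0)=1/2$ and $J(\xi)\to1$ as $\xi\to\infty$.* $\diamond$

*Proof.* Two integrations by parts in (3.3) give
$$\mathbb E\big[\sigma_\xi(\zeta)e^{v\zeta-v^2/2}\big]=\frac{v^2}2\int_0^1e^{it\xi v-t\xi^2/2}dt .$$
Parseval's identity for Hermite polynomials yields the series. It sums to (1.3), because $\sum_j(j+1)(j+2)x^j/j!=(2+4x+x^2)e^x$.

As $\xi\to\infty$, the square $[0,\frac12]^2$ contributes $O(\xi^{-4})$ to (1.3), and the two off-diagonal squares contribute exponentially little. On $[\frac12,1]^2$, substitute $t=1-2v/\xi^2$ and $t'=1-2v'/\xi^2$. Dominated convergence gives the limit $\int_0^\infty\!\int_0^\infty e^{-v-v'}dv\,dv'=1$. $\square$

By scaling and superposition, the unit-time score at the constant coefficient $b=\beta$, in the direction of a Schwartz function $\varphi$, is
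$$S^\beta_\varphi(x,y)=\frac1{2\pi}\int\mathcal F\varphi(u)\,e^{iux}\,\sigma_{\beta u}\Big(\frac{y-x}\beta\Big)du.\tag{3.5}$$
With $d=(y-x)/\beta$, this may be written
$$S^\beta_\varphi(x,y)=\frac12\int_0^1\mathbb E\Big[\big((d^2-1)\varphi-2t\beta d\,\varphi'+t^2\beta^2\varphi''\big)\big(x+t\beta d+\beta\sqrt{t(1-t)}\,\zeta\big)\Big]dt.\tag{3.6}$$
Plancherel's identity gives
$$\int\mathbb E\,S^\beta_\varphi(x,x+\beta\zeta)^2\,dx=\frac1{2\pi}\int J(\beta u)|\mathcal F\varphi(u)|^2du.\tag{3.7}$$

*Remark 3.3.* The partial sums of (3.4) are the squared norms of the projections of the score on polynomials. They therefore measure the information in optimal polynomial martingale estimating functions. The first term is $2(1-e^{-\xi^2/2})^2/\xi^4$. It belongs to the quadratic estimating function, which is efficient in the setting of Jakobsen and Sørensen (2017). Every partial sum tends to $0$ as $\xi\to\infty$, while the full sum tends to $1$. $\circ$

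*Remark 3.4.* The limits of (3.2) as $s\downarrow1/2$ and $s\uparrow1/2$ differ by the factor $\sqrt2$. At $s=1/2$, the bound (3.1) is asymptotic to the first limit as $Q\to0$ and to the second as $Q\to\infty$. $\circ$

### 3.3 The Estimator

The estimator depends on a small number $\eta$, a large number $A$ and a finite list of kernels. These are refined slowly with $n$. We make no claim of adaptivity to $s$ or $Q$.

*Step 1: pilot estimator.* Let $k$ be a smooth even probability density supported in $[-1,1]$. For each $z$, let $P_z$ be the polynomial of degree at most $m$ that solves the linear equations
$$G_n(\varphi_j;P_z)=0,\qquad\varphi_j(x)=\Big(\frac{x-z}{\eta h}\Big)^jk\Big(\frac{x-z}{\eta h}\Big),\qquad j=0,\dots,m.\tag{3.8}$$
Take $P_z=1$ if the system is singular. Project $P_z(z)$ on $[e^{-M-1},e^{M+1}]$, and let $\tilde f(z)$ be minus the logarithm of the result. Put $\tilde b=e^{\tilde f/2}$ and $\tilde L=e^{-\tilde f}\hat\ell$.

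*Step 2: filtering.* Call $(\mu,K)$ *admissible* if $\mathcal FK$ is even, smooth and compactly supported, and
$$(1-\mu|u|^s)_+\le\mathcal FK(u)\le1 .$$
For $s\ne1/2$, put $\hat f=K_h*\tilde f$.

*Step 3: correction when $s=1/2$.* Fix an even $\chi_0\in C_c^\infty$ with $0\le\chi_0\le1$ and $\chi_0(0)=1$. Define
$$\mathcal FK^\circ(u)=\mathcal FK(u)\big(1-\chi_0(u/\eta)\big),\qquad\mathcal F\varphi_\beta(u)=\frac{\mathcal FK^\circ(u)}{J(\beta u)},\qquad T(z;\beta)=\frac1{\sqrt n}\sum_{i=1}^nS^\beta_{\varphi_\beta}(Y_{i-1},Y_i).$$
Let $[\,\cdot\,]_v$ denote projection on $[-v,v]$, and put
$$\hat f(z)=K_h*\tilde f(z)+\Big[\frac{T(z;\tilde b(z))}{\tilde L(z)}-K_h^\circ*\tilde f(z)\Big]_{An^{-1/4}}.\tag{3.9}$$
The bracket is taken to be zero where $\tilde L(z)=0$. The truncation is needed because a function in $\Sigma$ may still oscillate by order one on a few intervals of length $n^{-1/2}$.

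*Step 4: choice of kernel.* From a finite list of admissible pairs, choose the one that minimises
$$\mathcal C(\mu,K)=Q\mu^2+\frac1{2\pi}\int(\mathcal FK)^2\gamma\,du,\tag{3.10}$$
with $(\tilde L,\tilde b)$ substituted for $(L,b)$ in $\gamma$.

## 4 Proofs

### 4.1 Proof of the Main Theorem

The noise terms in both halves of the proof have a common form. We call
$$Z(z)=(nh)^{-1/2}\sum_{i=1}^ng_z(Y_{i-1},Y_i)$$
a *regular field* if the deterministic functions $g_z$, which may depend on $n$ and $f$, satisfy $\mathbb E_x^zg_z(x,Y_1)=0$ and
$$\mathbb E^z_x|g_z(x,Y_1)|^p\le(r\wedge1)\,\varpi(x/\bar r),\qquad p=2,4.\tag{4.1}$$
Let $\langle Z\rangle(z)$ be the sum of the conditional variances of the terms of $Z(z)$. Put
$$N=Z^2-\langle Z\rangle,\qquad V(z)=r^{-1}\int\mathbb E^z_x\big[g_z(x,Y_1)^2\big]\rho_z(x)\,dx .$$

In the following four lemmas $a=0$, and all statements are uniform in $f$.

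**Lemma 4.1.** *Let $Z$ be a regular field, and put $H=h\vee n^{-1/2}$. Uniformly in $z$ and $z'$:*

*(i) $\mathbb EZ(z)^4+\mathbb EN(z)^2\le C$.*

*(ii) $|\mathbb EZ(z)Z(z')|+|\mathbb EN(z)N(z')|\le C\min\{1,H/|z-z'|^2\}$.*

*(iii) $\|\langle Z\rangle(z)-\ell(z)V(z)\|_{L^2}\to0$.* $\diamond$

**Lemma 4.2.** *For a Schwartz function $\varphi$, let $Z^\varphi(z)=\sqrt{nh}\,G_n(\varphi_h(\cdot-z);\rho)$. Then $Z^\varphi$ differs from a regular field by $O((nh)^{-1/2})$, and*
$$\limsup_n\sup_z\mathbb EZ^\varphi(z)^2\le C\|\varphi\|^2\tag{4.2}$$
*with $C$ independent of $\varphi$. If $s\ne1/2$, this field satisfies $V-\rho\|\varphi\|^2/J_s\to0$ in $L^1(D)$.* $\diamond$

**Lemma 4.3.** *Let $s=1/2$, and let $B$ be a compact interval in $(0,\infty)$. There is a regular field $Z^*$ such that*
$$V(z)-\frac{\rho(z)}{2\pi}\int\frac{\mathcal FK^\circ(u)^2}{J(b(z)u)}\,du\to0\quad\text{in }L^1(D),$$
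*and*
$$n^{1/4}\big(T(z;b(z))-L(z)\,K_h^\circ*f(z)\big)-Z^*(z)\to0$$
*in $\mathbb P_f\otimes dz$-measure on $D$. Moreover, $n^{1/4}\sup_{\beta\in B}(|T(z;\beta)|+|\partial_\beta T(z;\beta)|)$ is bounded in $L^2(\mathbb P_f\otimes dz)$ on $D$.* $\diamond$

**Lemma 4.4.** *Let $\varphi\in C_c^\infty$, and let $f$ range over the functions in $C_c^\infty$ with $\sup|f|\le\delta_n$, where $\delta_n\to0$. Let $Z(z)$ be the derivative at $\theta=0$ of the log-likelihood of the observations at $f+\theta h^s\varphi((\cdot-z)/h)$. Then $Z$ is a regular field, and uniformly in $z$,*
$$V(z)\to I(\varphi):=\frac1{2\pi}\int J_s(u)|\mathcal F\varphi(u)|^2du .\qquad\diamond$$

**Proof of Theorem 3.1(i).**

*Reductions.* The Girsanov density has bounded second moment, so $\mathbb P_{f,a}(\cdot)\le C\,\mathbb P_f(\cdot)^{1/2}$. We may therefore assume $a=0$. By a diagonal argument, it suffices to find, for each $\varepsilon>0$, a list and numbers $\eta,A$ such that
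$$\limsup_n\sup_{f\in\Sigma}\mathbb P_f\big(\Lambda_n(\hat f)>(1+\varepsilon)\mathcal R\big)\le\varepsilon .$$

Let $E_\nu$ be the event that $\nu\le\ell\le1/\nu$ on the $\nu$-neighbourhood of $D$. By Lemma A.6, we may fix $\nu$ with $\sup_f\mathbb P_f(E\setminus E_\nu)\le\varepsilon/2$. We work on $E_\nu$ from now on, and let $D'$ be the $\nu/2$-neighbourhood of $D$.

On $E_\nu$, both $\gamma$ and $\mathcal R$ lie between positive constants, and the minimiser in (3.1) lies in a fixed compact subset of $(0,\infty)$. An admissible $\mathcal FK$ can be chosen arbitrarily close to $(1-\mu|u|^s)_+$ in $L^2$. Hence there is a finite list over which the minimum of (3.10) is at most $(1+\varepsilon/2)\mathcal R$.

Below we show that $\|\tilde f-f\|_D\to0$ in probability. With Lemma A.4, this makes the substitution in Step 4 consistent. It remains to prove, for each fixed admissible pair, that
$$\Lambda_n(\hat f)\le\mathcal C(\mu,K)+o(1).\tag{4.3}$$
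Here $o(1)$ tends to zero in probability, uniformly in $f$, when first $n\to\infty$ and then $\eta\to0$. We write $\approx$ between random functions whose $L^2$-distance is $o(1)$ in this sense.

*The pilot.* By Lemma A.4, the matrix of the system (3.8), in the basis $((x-z)/\eta h)^j$, equals
$$\eta h\,\ell(z)\Big(\big(\textstyle\int t^{i+j}k(t)\,dt\big)_{i,j}+o_P(1)\Big),$$
uniformly in $z\in D'$. Since
$$G_n(\varphi_j;P)=G_n(\varphi_j;\rho)+\int\varphi_j(\rho-P)\hat\ell\,dx,$$
the value $P_z(z)$ is a sum of two terms.

The first is a linear operator applied to $\rho$. This operator reproduces polynomials of degree $m$, and its kernel is bounded by $C(\eta h)^{-1}\mathbf 1\{|x-z|\le\eta h\}$. By (2.2), the first term is within $C(\eta h)^s$ of $\rho$ in $L^2(D')$.

By Lemma 4.2, the second term is $(nh)^{-1/2}(Z^{k^*_\eta}/\ell+o_P(1))$ in $L^2(D')$. Here $k^*$ is the usual equivalent kernel, which is a polynomial times $k$ and has integral one.

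The map from $P_z(z)$ to $\tilde f(z)$ is Lipschitz, and equals $-\log$ on a neighbourhood of $[e^{-M},e^M]$. We expand it at $\rho(z)$ and bound the quadratic remainder by Lemma 4.1(i). This gives
$$\sqrt{nh}\,(\tilde f-f)\approx-Z^{k^*_\eta}/L\quad\text{in }L^2(D').\tag{4.4}$$
The same bounds show that $\|\tilde f-f\|_D=O_P(h^s)$ for each fixed $\eta$.

*Filtering.* Let $K'$ be $K$ or $K^\circ$. Convolution with $K'_h$ is a contraction of $L^2$, and the complement of $D'$ contributes less than any power of $h$ on $D$.

Translation is continuous in $L^4(D')$ on the functions $1/L$, uniformly in probability. This follows from the compactness of $\Sigma$ and the tightness of $\ell$ in the space of continuous functions. By Hölder's inequality and Lemma 4.1(i), the factor $1/L$ may thus be taken outside the convolution. Using (4.2) and $\|K'*k_\eta^*-K'\|\to0$, we obtain
$$\sqrt{nh}\,K'_h*(\tilde f-f)\approx-Z^{K'*k^*_\eta}/L\approx-Z^{K'}/L\quad\text{in }L^2(D).\tag{4.5}$$

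*The correction.* Let $s=1/2$. We have $\tilde b-b\to0$ and $\tilde L-L\to0$ in measure. By Lemma 4.3 and (4.5), $n^{1/4}$ times the expression inside the bracket in (3.9) equals
$$(Z^*+Z^{K^\circ})/L+R_n+R_n',$$
where $R_n\to0$ in measure and $R_n'\approx0$.

Projection on $[-A,A]$ is bounded and 1-Lipschitz, so both remainders may be dropped after projection. Also $|[v]_A-v|^2\le v^4/A^2$. By Lemma 4.1(i), the projection may then be removed if $A=A(\eta)$ is large enough. Since $\|K-K^\circ\|\to0$ as $\eta\to0$, (4.2) gives
$$\sqrt{nh}\,(\hat f-K_h*f)\approx(Z^*-Z^{K-K^\circ})/L\approx Z^*/L .$$

*The loss.* In all three cases we now have
$$\sqrt{nh}\,(\hat f-f)\approx B_n+Z/L,\qquad B_n=h^{-s}(K_h*f-f),$$
where $Z$ is $Z^*$ or the regular field associated with $-Z^K$. Admissibility gives $\|B_n\|^2\le Q\mu^2$.

Let $v_n$ be deterministic and bounded in $L^2(D)$. By Lemma 4.1(ii) and the Schur test, $\int_Dv_nZ$ and $\int_Dv_nN$ tend to zero in mean square. They still tend to zero in probability after insertion of a factor $(\ell\vee\nu)^{-j}$, $j=1,2$. Indeed, this factor is tight in $C(D)$ and can be approximated uniformly by step functions on a fixed partition. Hence
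$$\int_DB_nZ/L\,dz\to0,\qquad\int_DN/L^2\,dz\to0 .$$
Lemmas 4.1(iii), 4.2 and 4.3, together with $0\le\mathcal FK^\circ\le\mathcal FK$, now give
$$\|Z/L\|_D^2=\int_D\frac{V}{\rho L}\,dz+o_P(1)\le\frac1{2\pi}\int(\mathcal FK)^2\gamma\,du+o_P(1).$$
This proves (4.3). $\square$

**Proof of Theorem 3.1(ii).** Choose a strictly positive $\ell^*\in\mathcal O$ in the support of the law of $\ell|_D$ under $\mathbb P_0$. Let $\mathcal R^*$ and $\mu$ be the minimum and the minimiser in (3.1) for $L=\ell^*$ and $b=1$. For $0<u<u_*:=\mu^{-1/s}$, put
$$v(x,u)=\frac{(\mu u^s)^{-1}-1}{\ell^*(x)J_s(u)} .$$
The first-order condition for $\mu$ gives
$$\frac1\pi\int_0^{u_*}\!\!\int_Dv\,u^{2s}\,dx\,du=Q,\qquad\frac1\pi\int_0^{u_*}\!\!\int_D\frac{dx\,du}{\ell^*J_s+1/v}=\mathcal R^*.\tag{4.6}$$

*The prior.* Fix a compact interval $U\subset(0,u_*)$, a number $\eta>0$, and $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$. For a large number $T$, consider the frequencies $u_l=\pi l/T$ that lie in $U$. Put
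$$e_l(t)=\sqrt{2/T}\,\sin(u_lt)\,\mathbf 1_{[0,T]}(t),\qquad\varphi_l(t)=\chi(t/T)e_l(t),\qquad c_l=\int\varphi_le_l\,dt.$$
As $T\to\infty$, uniformly in $l$,
$$c_l\to\int\chi,\qquad|\varphi_l|_s^2-\|\chi\|^2u_l^{2s}\to0,\qquad I(\varphi_l)-\|\chi\|^2J_s(u_l)\to0.\tag{4.7}$$

Fill $D$ with adjacent cells $[z_j,z_j+Th]$, leaving less than one cell uncovered. Let
$$f_\theta(x)=h^s\sum_{j,l}\theta_{jl}\,\varphi_l\big((x-z_j)/h\big).$$
The variables $\theta_{jl}/\sqrt{v(z_j,u_l)}$ are taken independent. Their common density is smooth and compactly supported, with mean $0$, variance $1$ and Fisher information at most $1+\eta$. Then $\sup|f_\theta|\le Ch^s$.

Different cells carry functions with disjoint supports, and $|\cdot|_s$ is dominated by the $H^m$-norm. After rescaling, this shows that $|f_\theta|_s^2$ is $h$ times a quadratic form of bounded operator norm in $O(1/h)$ independent bounded variables. Its variance is therefore $O(h)$. By (4.6) and (4.7), its mean tends to a number smaller than $Q$ when $T$ is large. Thus $f_\theta\in\Sigma$ with prior probability tending to one.

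*A weighted van Trees inequality.* Define the statistic
$$w=\big(1-\eta^{-1}\sup\nolimits_D|\hat\ell-\ell^*|\big)_+ .$$
By Lemmas A.4 and A.6, $\mathbb E_{f_\theta}w\to w_0>0$ uniformly in $\theta$.

In the rest of the proof, $\mathbb E$ and $\mathbb P$ include integration over the prior. Let $Z_{jl}$ and $\pi_{jl}$ be the derivatives in $\theta_{jl}$ of the log-likelihood and of the log prior density. Put
$$A_{jl}=h^{-s-1}\int(\hat f-f_\theta)(x)\,e_l\big((x-z_j)/h\big)\,dx .$$
Bessel's inequality gives $\Lambda_n\ge h\sum_{j,l}A_{jl}^2$. We may assume $\Lambda_n\le C$, because projecting $\hat f$ on a ball of radius $Ch^s$ that contains every $f_\theta$ does not increase the loss.

We have $\partial A_{jl}/\partial\theta_{jl}=-c_l$, and $w$ depends only on the data. Integration by parts in $\theta_{jl}$ gives $\mathbb E[wA_{jl}(Z_{jl}+\pi_{jl})]=c_l\,\mathbb Ew$. By the Cauchy–Schwarz inequality,
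$$\mathbb E[wA_{jl}^2]\ge\frac{c_l^2(\mathbb Ew)^2}{\mathbb E[w(Z_{jl}+\pi_{jl})^2]}.\tag{4.8}$$

For fixed $\theta$ and $l$, the $Z_{jl}$ are the values at $z_j$ of the field in Lemma 4.4. Let $N_{jl}$ be the corresponding values of $N$. By Lemma 4.1(ii), $h\sum_j\pm Z_{jl}$ and $h\sum_j\pm N_{jl}$ tend to zero in mean square, uniformly over $\theta$ and over deterministic signs. Choosing the signs suitably gives
$$h\sum_j\big(|\mathbb E_{f_\theta}wZ_{jl}|+|\mathbb E_{f_\theta}wN_{jl}|\big)\to0$$
uniformly in $\theta$. The $\pi_{jl}$ are uniformly square integrable. Combining these facts with Lemmas 4.1(iii) and 4.4, we get
$$\mathbb E[w(Z_{jl}+\pi_{jl})^2]\le w_0\Big((\ell^*(z_j)+\eta)I(\varphi_l)+\frac{1+\eta}{v(z_j,u_l)}\Big)+\delta_{jl},$$
where $\delta_{jl}\ge0$ and $h\sum_j\delta_{jl}\to0$. Summing (4.8) yields
$$\liminf_n\inf_{\hat f}\mathbb E[w\Lambda_n]\ge\frac{w_0}T\sum_lc_l^2\int_D\frac{dx}{(\ell^*(x)+\eta)I(\varphi_l)+(1+\eta)/v(x,u_l)} .$$
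By (4.6) and (4.7), the right-hand side exceeds $w_0(1-\varepsilon/3)\mathcal R^*$ if $U$ is close to $(0,u_*)$, $\int\chi$ is close to one, $\eta$ is small and $T$ is large.

*Conclusion.* Since $\Lambda_n\le C$, the probability
$$\mathbb P\big(w>0,\ \Lambda_n>(1-2\varepsilon/3)\mathcal R^*\big)$$
is bounded away from zero for large $n$, uniformly in $\hat f$. Outside an event of vanishing probability, $w>0$ implies $\sup_D|\ell-\ell^*|\le2\eta$. For small $\eta$ and large $n$, this implies both $\ell|_D\in\mathcal O$ and $(1-\varepsilon)\mathcal R\le(1-2\varepsilon/3)\mathcal R^*$. The prior concentrates on $\Sigma$, so the result follows. $\square$

### 4.2 Proofs of Main Lemmas

**Proof of Lemma 4.1.** Part (i) follows from Lemma A.4(i). That lemma also bounds the fourth moment of the largest partial sum $\bar Z(z)$ in absolute value.

Both $Z(z)$ and $N(z)$ are terminal values of martingales. By (4.1), the conditional second moments of their $i$th increments are at most
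$$\big(1+Z_{i-1}(z)^2\big)(nH)^{-1}\varpi\big((X_{t_{i-1}}-z)/H\big),$$
where $Z_{i-1}$ is the partial sum. The point $X_{t_{i-1}}$ is at distance at least $|z-z'|/2$ from $z$ or from $z'$. Apply the conditional Cauchy–Schwarz inequality and sum over $i$. Both covariances are then bounded by
$$CH^{-1}\big(|z-z'|/H\big)^{-2}\,\mathbb E\big[(1+\bar Z(z))(1+\bar Z(z'))\big].$$
Together with (i), this proves (ii).

Part (iii) is Lemma A.5(ii) at scale $\bar r$, applied to the function $x\mapsto\mathbb E^z_xg_z(x,Y_1)^2/(r\wedge1)$. $\square$

**Proof of Lemma 4.2.** In rescaled variables, and in the notation of Lemma A.5,
$$Z^\varphi(z)=(nh)^{-1/2}\sum_ie_{\varphi(\cdot/r)}(Y_{i-1},Y_i).$$
Replacing $e_{\varphi(\cdot/r)}$ by $g_{\varphi(\cdot/r)}$ changes the sum by a bounded telescoping term. By Lemmas A.5(i) and A.3(i), the result is a regular field. The density of $Y_i$ is at most $Ci^{-1/2}$, so Lemma A.3(ii) gives (4.2).

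If $s<1/2$, Lemma A.3(iii) gives
$$V(z)=\int\varphi(t)^2\rho(z+ht)\,dt+o(1).$$
By compactness of $\Sigma$, it follows that $V-\rho\|\varphi\|^2\to0$ in $L^1(D)$.

If $s>1/2$, the same lemma gives this formula with an additional factor $c_n(z+ht)$ in the integrand, where
$$c_n(z)=\mathbb E_0^z\Big(1-2\int_0^{Y_1}(Y_1-u)\rho_z(u)\,du\Big)^2 .$$
For constant $\rho_z$, this equals $\mathbb E(1-\zeta^2)^2=2$. By Lemmas A.1 and A.2, $c_n(z)$ is bounded and tends to $2$ as $\omega_n(z)\to0$. Hence $V-2\rho\|\varphi\|^2\to0$ in $L^1(D)$. $\square$

**Proof of Lemma 4.3.** Let $\Psi$ be $S^\beta_{\varphi_\beta}$ or one of its first two derivatives in $\beta$. By (3.5), (3.6) and $\mathcal F\varphi_\beta(0)=0$, uniformly for $\beta$ in compact sets,
$$|\partial_y^j\Psi(x,y)|\le\varpi(x)e^{|y-x|}\quad(j\le2),\qquad\int\Psi(x,x+d)\,dx=0\quad\text{for all }d.\tag{4.9}$$

Fix $z$, and write $\omega=\omega_n(z)$ and $g=f_z-f(z)$. Put
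$$m(x)=\mathbb E^z_x\Psi(x,Y_1),\qquad U_x(t,y)=\mathbb E\,\Psi\big(x,y+b(z)\sqrt{1-t}\,\zeta\big).$$
Let $q_t$ be the transition density of $Y$ with respect to $\rho_z(y)\,dy$. Itô's formula gives
$$m(x)-U_x(0,x)=\frac12\int_0^1\!\!\int q_t(x,y)\big(1-e^{-g(y)}\big)\,\partial_y^2U_x(t,y)\,dy\,dt.\tag{4.10}$$

By Lemma A.1, the right-hand side is at most $\omega\,\varpi(x)$ in absolute value. By (4.9), $\int U_x(0,x)\,dx=0$. Hence $|\int m\rho_z|\le C\omega$. Apply Lemma A.4(i) to $\Psi-m$, and Lemma A.5(ii) to $m$. This gives
$$\Big\|n^{-1/2}\sum_i\Psi(Y_{i-1},Y_i)\Big\|_{L^2}\le C\big(n^{-1/4}+\omega_n(z)\big).$$
The last assertion of the lemma follows from (2.3) and the inequality $\sup_B|F|\le C\int_B(|F|+|F'|)$.

Now take $\beta=b(z)$ and $\Psi=S^\beta_{\varphi_\beta}$. Then $U_x(0,x)=0$, so $|m|\le\omega\varpi$. Let $Z^*$ be the regular field given by $\Psi-m$. The limit of its $V$ follows from Lemmas A.1 and A.2 and from (3.7). Lemma A.5(ii), applied to $m/\omega$, gives
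$$\Big\|T(z;b(z))-n^{-1/4}Z^*(z)-\ell(z)\int m\rho_z\Big\|_{L^2}\le Cn^{-1/4}\omega.\tag{4.11}$$

We next linearise $\int m\rho_z$ as $\omega\to0$. Replacing $\rho_z$ by $\rho(z)$, and $1-e^{-g}$ by $g$ in (4.10), costs $O(\omega^2)$. Let $q^0$ be the kernel for the constant coefficient $f(z)$. Replacing $q$ by $q^0$ costs at most $\int|g|\epsilon\,dy$, where
$$\epsilon(y)=\int_0^1\!\!\int\varpi(x)e^{|y-x|}\,|q_t-q^0_t|(x,y)\,dx\,dt .$$
By Lemmas A.1 and A.2, $\epsilon\le\varpi$, and $\epsilon\to0$ pointwise as $\omega\to0$. The Cauchy–Schwarz inequality shows that this cost is $o(\omega)$. Therefore
$$\int m\rho_z=\rho(z)\int K^\sharp g\,dy+o(\omega),\qquad K^\sharp(y)=\frac12\int_0^1\!\!\int q^0_t(x,y)\,\partial_y^2U_x(t,y)\,dx\,dt .$$

The computation (3.3), together with (3.5), gives
$$\int K^\sharp(y)e^{iuy}dy=\int\mathbb E\big[\Psi(x,x+\beta\zeta)\,e^{iux}\sigma_{\beta u}(\zeta)\big]dx=\mathcal F\varphi_\beta(-u)J(\beta u).$$
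Thus $K^\sharp=K^\circ$. Since $K^\circ$ is even and has integral zero, $\int K^\circ g=K_h^\circ*f(z)$.

For each fixed $C'$, (4.11) now gives the claimed convergence uniformly on $\{z:\omega_n(z)\le C'n^{-1/4}\}$. By (2.3), the complement of this set has measure at most $C/C'^2$. Letting $C'\to\infty$ completes the proof. $\square$

**Proof of Lemma 4.4.** We work in rescaled variables and drop the index $z$. The coefficients are smooth, so the transition density is smooth in $\theta$. Let $\mathcal L$ be the generator and $P_t$ the semigroup. Perturbing $f$ by $\theta\phi$ replaces $\mathcal L$ by $e^{\theta\phi}\mathcal L$. Duhamel's formula gives the operator identity
$$\partial_\theta P_T=\int_0^TP_t\,\phi\,\mathcal LP_{T-t}\,dt=\partial_T\int_0^TP_t\,\phi\,P_{T-t}\,dt-P_T\,\phi .$$

Rescale the last integral to $[0,1]$ and differentiate at $T=1$. With $\tau_t=t\,\partial_t\log q_t$, the score of one transition is
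$$g_\phi(x,y)=-\phi(y)+\int\kappa(x,y;u)\phi(u)\,du,\tag{4.12}$$
where
$$\kappa(x,y;u)=\rho(u)\int_0^1q_t^{x,y}(u)\big(1+\tau_t(x,u)+\tau_{1-t}(u,y)\big)dt,\qquad q_t^{x,y}(u)=\frac{q_t(x,u)q_{1-t}(u,y)}{q_1(x,y)} .$$
Lemma A.1 justifies the differentiation. Applying the operator identity to the constant function shows that $g_\phi$ has conditional mean zero. For $\phi\equiv1$, formula (4.12) gives $g_1=\tau_1$.

To bound $\kappa$, put
$$\delta=\sqrt{t(1-t)},\qquad\Theta(u)=1+\frac{|u-x|}{\sqrt t}+\frac{|y-u|}{\sqrt{1-t}} .$$
By Lemma A.1, $|1+\tau_t+\tau_{1-t}|\le C\Theta^2$, and the bridge density $q_t^{x,y}$ varies by a bounded factor within distance $\delta/\Theta(u)$ of $u$. Hence
$$q_t^{x,y}(u)\,\Theta(u)^2\le C\delta^{-1}\,\mathbb E_x\big[\Theta(Y_t)^3\mathbf 1\{|Y_t-u|\le1\}\,\big|\,Y_1=y\big].$$
At $y=Y_1$, the right-hand side has $L^4$-norm at most $C\delta^{-1}e^{-c|x-u|}$, by the conditional Jensen inequality and Gaussian tails. Since $\delta^{-1}$ is integrable in $t$, Lemma A.3 applies to (4.12).

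As $h^s=(nh)^{-1/2}$, it follows that $Z$ is the regular field given by $g_{\varphi(\cdot/r)}$. It remains to identify the limit of $V$. Recall that $\rho\to1$ uniformly.

If $r\to0$, Lemma A.3(iii) gives $V\to\|\varphi\|^2$.

If $r\to\infty$, Lemmas A.1 and A.2 give $\mathbb E_x\tau_1(x,Y_1)^2\to\mathbb E(\zeta^2-1)^2/4=1/2$. The convergence is uniform in $x$, by translation. Lemma A.3(iii) then gives $V\to\|\varphi\|^2/2$.

If $r=1$, Lemmas A.1 and A.2 show that $q_1$ and $g_\varphi$ converge pointwise to the Brownian density and to $S^1_\varphi$. The bounds (4.1) provide uniform integrability, so (3.7) gives $V\to I(\varphi)$. $\square$

## Appendix A: Auxiliary Results

In this appendix, $Y$ is a diffusion without drift whose coefficient $f$ is measurable with $|f|\le M$. Its generator is $\mathcal L=(2\rho)^{-1}\partial^2$. The number $r\ge n^{-1/2}$ is arbitrary, and $\bar r=r\vee1$.

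We use two classical facts. First, $Y$ has a positive, symmetric and continuous transition density $q_t$ with respect to $\rho(y)\,dy$ (Itô and McKean, 1965, Section 4.11). Second, for $y<y'$, the ratio $q_t(x,y')/q_t(x,y)$ is non-decreasing in $x$ (Karlin and McGregor, 1959).

**Lemma A.1.** *With $d=|x-y|/\sqrt t$,*
$$|\partial_y\log q_t(x,y)|\le Ct^{-1/2}(1+d),\qquad ct^{-1/2}e^{-Cd^2}\le q_t(x,y)\le Ct^{-1/2}e^{-cd^2}.$$
*If $f\in C_c^\infty$, then also $|t\,\partial_t\log q_t(x,y)|\le C(1+d^2)$. The constants depend only on $M$.* $\diamond$

*Proof.* By scaling, take $t=1$. For $\lambda>0$, let $\Phi$ be a positive increasing solution of $\Phi''=2\lambda\rho\Phi$. Its logarithmic derivative is at most $(2\lambda e^M)^{1/2}$, since otherwise the Riccati equation would force it to explode to the left. Also $\mathbb E_y\Phi(Y_1)=e^\lambda\Phi(y)$.

Fix $y<y'$, and let $R(x)=q_1(x,y')/q_1(x,y)-1$. By symmetry of $q_1$,
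$$\mathbb E_yR(Y_1)=0,\qquad\mathbb E_y(R\Phi)(Y_1)=e^\lambda\big(\Phi(y')-\Phi(y)\big).$$
Suppose that $R(x)>0$, and let $x_0<x$ be a zero of $R$. By monotonicity,
$$R\cdot\big(\Phi-\Phi(x_0)\big)\ge R(x)\big(\Phi-\Phi(x)\big)_+$$
everywhere. Taking expectations gives
$$R(x)\big(e^\lambda\Phi(y)-\Phi(x)\big)\le e^\lambda\big(\Phi(y')-\Phi(y)\big).$$
Choose $\sqrt\lambda=C(1+d)$ so large that $\Phi(x)\le e^\lambda\Phi(y)/2$. Then $R(x)\le2(\Phi(y')/\Phi(y)-1)$. Letting $y'\downarrow y$, and repeating the argument for $-Y$, shows that $\log q_1(x,\cdot)$ is locally Lipschitz with the stated bound.

The increments of $Y$ are sub-Gaussian, because $d\langle Y\rangle_t\le e^Mdt$. Hence
$$q_1(x,y)\le e^{C(1+d)}\,\mathbb P_x(|Y_1-y|\le1)\le Ce^{-cd^2}.$$
Moreover, $q_1(x,\cdot)\ge c$ at some point within bounded distance of $x$. Integrating the derivative bound from that point gives the lower bound.

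Finally, the Chapman–Kolmogorov equation and an integration by parts give
$$\partial_tq_t(x,y)\big|_{t=1}=-\frac12\int\partial_uq_{1/2}(x,u)\,\partial_uq_{1/2}(u,y)\,du .$$
Thus $|\partial_t\log q_t|_{t=1}\le C\,\mathbb E_x[1+d^2+|Y_{1/2}-x|^2\mid Y_1=y]$. The conditional density of $Y_{1/2}$ is at most $Ce^{Cd^2-c|u-x|^2}$. Splitting the expectation at $|Y_{1/2}-x|=C'd$, with $C'$ large, bounds it by $C(1+d^2)$. $\square$

**Lemma A.2.** *For $|\arg\lambda|\le3\pi/4$, the kernel $\Gamma_\lambda$ of $(\lambda-\mathcal L)^{-1}$ with respect to $\rho(y)\,dy$ satisfies*
$$|\Gamma_\lambda(x,y)|\le C|\lambda|^{-1/2}e^{-c|\lambda|^{1/2}|x-y|}.$$
*If coefficients bounded by $M$ converge in $L^1_{\rm loc}$, then $q_t$ and $\partial_tq_t$ converge pointwise.* $\diamond$

*Proof.* By scaling, take $|\lambda|=1$. After multiplication by $e^{-i\arg\lambda/2}$, the form $\int(\frac12|u'|^2+\lambda\rho|u|^2)$ has real part at least $c\|u\|_{H^1}^2$. For small $c'$, this remains true after conjugation by the weights $\exp(c'(|\cdot-x|\wedge j))$, uniformly in $j$. Since $\lambda\rho\Gamma_\lambda-\frac12\Gamma_\lambda''=\delta_x$ and $H^1\subset L^\infty$, the bound follows from the Lax–Milgram theorem.

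For two coefficients $\rho$ and $\bar\rho$, the resolvent identity reads
$$\Gamma_\lambda(x,y)-\bar\Gamma_\lambda(x,y)=\lambda\int\Gamma_\lambda(x,u)(\bar\rho-\rho)(u)\bar\Gamma_\lambda(u,y)\,du .$$
So $\Gamma_\lambda$ converges pointwise. Now apply dominated convergence to $q_t=(2\pi i)^{-1}\int e^{\lambda t}\Gamma_\lambda\,d\lambda$ and its time derivative, integrating along the rays $\arg\lambda=\pm3\pi/4$. $\square$

**Lemma A.3.** *Let $g_\phi(x,y)=\pm\phi(y)+\int\kappa(x,y;u)\phi(u)\,du$, where*
$$\big(\mathbb E_x\kappa(x,Y_1;u)^4\big)^{1/4}\le Ce^{-c|x-u|}.$$

*(i) If $|\phi|\le\varpi(\cdot/r)$, then $g_\phi$ satisfies (4.1).*

*(ii) $\int\mathbb E_xg_\phi(x,Y_1)^2dx\le C\|\phi\|^2$.*

*(iii) If $\phi=\varphi(\cdot/r)$ for a fixed Schwartz function $\varphi$, then*
$$\frac1r\int\mathbb E_x[g_\phi^2]\,\rho\,dx=\begin{cases}r^{-1}\int\phi^2\rho\,dx+O(\sqrt r),&r\to0,\\[2pt] r^{-1}\int\phi^2\,\mathbb E_x[g_1^2]\,\rho\,dx+O(1/r),&r\to\infty.\end{cases}\qquad\diamond$$

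*Proof.* By Minkowski's inequality, the integral term has $L^4$-norm at most $C\int e^{-c|x-u|}|\phi(u)|\,du$. By Lemma A.1, $\mathbb E_x|\phi(Y_1)|^p\le C\int e^{-c|x-u|}|\phi(u)|^pdu$. These bounds give (i), and Young's inequality gives (ii).

As $r\to0$, the integral term has squared norm $O(r^2)$ in $L^2(dx\,d\mathbb P_x)$. Since $\rho\,dx$ is invariant, the first formula in (iii) follows.

As $r\to\infty$, we have $|\phi(u)-\phi(x)|\le Cr^{-1}(1+|u-x|)^3(1+|x|/r)^{-2}$. Hence $g_\phi-\phi(x)g_1$ has squared norm $O(1/r)$ in the same space, which gives the second formula. $\square$

**Lemma A.4.** *(i) Let $p\ge2$, and let $d_1,\dots,d_n$ be martingale differences in the filtration of $Y$. Suppose that the conditional absolute moments of $d_i$ of orders $2$ and $p$ are at most $(r\wedge1)\varpi(Y_{i-1}/\bar r)$. Then the sum of the conditional variances has $L^p$-norm at most $Cr\sqrt n$, and the largest partial sum has $L^p$-norm at most $C(r\sqrt n)^{1/2}$.*

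*(ii) Under $\mathbb P_f$, for every $p\ge2$,*
$$\|\hat\ell(x)-\ell(z)\|_{L^p}\le C_p\big(n^{-1/4}+|x-z|^{1/2}\big).$$
*On compact intervals, $\ell$ is tight in the supremum norm and $\sup|\hat\ell-\ell|\to0$ in probability, both uniformly in $f$.* $\diamond$

*Proof.* By Lemma A.1, $\sup_x\sum_{i<n}\mathbb E_x\varpi(Y_i/\bar r)\le C\bar r\sqrt n$. By the Markov property, the $j$th moment of $\sum_{i<n}\varpi(Y_i/\bar r)$ is at most $j!\,(C\bar r\sqrt n)^j$. Since $(r\wedge1)\bar r=r$, part (i) follows from the Burkholder–Rosenthal inequality (Hall and Heyde, 1980, Theorem 2.11).

The process $\ell$ is a Brownian local time at a stopping time bounded by $e^M$. Hence $\|\ell(x)-\ell(z)\|_{L^p}\le C_p|x-z|^{1/2}$, and $\ell$ is tight (Revuz and Yor, 1999, Chapter VI).

With $\operatorname{sgn}0=-1$, we have
$$\hat\ell(x)=|X_1-x|-|x|-\sum_i\operatorname{sgn}(X_{t_{i-1}}-x)(X_{t_i}-X_{t_{i-1}}).$$
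By Tanaka's formula, $\sqrt n(\hat\ell(x)-\ell(x))$ is a sum of martingale differences with bounded conditional moments. Each vanishes unless the path meets $x$ during that step. Part (i), with $r=1$, gives the moment bound.

High moments and a union bound now give uniform convergence on a grid of mesh $n^{-4}$. With probability tending to one, no cell of this grid contains two observations. The function $\hat\ell$ is 2-Lipschitz, apart from jumps of size $2|X_{t_i}-X_{t_{i-1}}|$ at the points $X_{t_{i-1}}$. The convergence therefore extends from the grid to the interval. $\square$

**Lemma A.5.** *For $|\phi|\le\varpi(\cdot/r)$, put*
$$e_\phi(x,y)=\phi(y)-2\int_x^y(y-u)\phi(u)\rho(u)\,du.$$

*(i) There is a function $F_\phi$ with $|F_\phi|\le C$ such that $g_\phi(x,y)=e_\phi(x,y)+F_\phi(y)-F_\phi(x)$ has conditional mean zero and is of the form in Lemma A.3, with $g_1=e_1$.*

*(ii) If $r\ge1$ and $Y$ is the process of Section 2.5, then*
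$$\Big\|\frac1{r\sqrt n}\sum_{i=1}^n\phi(Y_{i-1})-\frac{\ell(z)}r\int\phi\rho_z\,dy\Big\|_{L^2}\le C\Big(\frac r{\sqrt n}\Big)^{1/2}.\qquad\diamond$$

*Proof.* The Itô–Tanaka formula gives $\mathbb E_xe_\phi(x,Y_1)=P_1\phi(x)-\int_0^1P_t\phi(x)\,dt$. The operator $-\mathcal L$ is self-adjoint and non-negative on $L^2(\rho\,dx)$. Put
$$\psi(\lambda)=\frac1{e^\lambda-1}-\frac1\lambda,\qquad F_\phi=\psi(-\mathcal L)\phi .$$
Since $(1-e^{-\lambda})\psi(\lambda)=e^{-\lambda}-\int_0^1e^{-t\lambda}dt$, we have $F_\phi-P_1F_\phi=P_1\phi-\int_0^1P_t\phi\,dt$.

The function $\psi$ is holomorphic in the sector $|\arg(\lambda+1)|\le\pi/4$, and is $O(1/|\lambda|)$ at infinity there. Integrate the resolvent along the boundary of this sector. By Lemma A.2, $\psi(-\mathcal L)$ has a kernel that is continuous in $x$ and bounded by $Ce^{-c|x-u|}$. In particular, the identity for $F_\phi$ holds at every point.

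Since $\int\Gamma_\lambda(x,u)\rho(u)\,du=1/\lambda$, the integral of this kernel does not depend on $x$, so $g_1=e_1$. The kernel in $e_\phi$ satisfies the bound in Lemma A.3 by Gaussian tails. This proves (i).

For (ii), note that
$$\sum_ie_\phi(Y_{i-1},Y_i)=\sum_i\phi(Y_i)-\sqrt n\int\phi(y)\rho_z(y)\,\hat\ell(z+y/\sqrt n)\,dy .$$
By (i) and Lemmas A.3(i) and A.4(i), the left-hand side has $L^2$-norm at most $C(r\sqrt n)^{1/2}$. Shifting the index in the sum on the right costs $O(1)$. Replacing $\hat\ell$ by $\ell(z)$ with the help of Lemma A.4(ii) gives the result. $\square$

**Lemma A.6.** *If coefficients $f_j$ bounded by $M$ converge to $f$ in $L^1_{\rm loc}$, then the laws of $\ell$ converge weakly in the supremum norm. Moreover, with $E_\nu$ as in Section 4.1,*
$$\lim_{\nu\to0}\sup_{f\in\Sigma}\mathbb P_f(E\setminus E_\nu)=0 .\qquad\diamond$$

*Proof.* Realise all the diffusions as time changes of one Brownian motion $B$. Then $\ell$ is the local time of $B$ at the time $T_j$ defined by $\int_0^{T_j}e^{-f_j(B_t)}dt=1$. By the occupation formula, $T_j$ converges almost surely to the corresponding time for $f$. The local times therefore converge uniformly, and so do the endpoints of the ranges.

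Suppose that the second claim fails along sequences $f_j\in\Sigma$ and $\nu_j\to0$. By compactness, we may assume $f_j\to f$ in $L^1_{\rm loc}$. The limiting diffusion crosses a fixed level immediately after hitting it, and its value at time $1$ has a density. Almost surely, therefore, neither endpoint of its range is an endpoint of $D$.

If $D$ lies in the interior of that range, then $E_{\nu_j}$ holds for all large $j$. Otherwise, $E$ fails for all large $j$. Thus $\mathbb P_{f_j}(E\setminus E_{\nu_j})\to0$, a contradiction. $\square$
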